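\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vecop}{vec}
\DeclareMathOperator{\law}{law}

\title{A Short Proof of Memory Stability for the Kronecker Delta Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two stability theorems of \citet{hartl} for the Kronecker Delta Rule, the memory update of KronLSTM. They state that the memory converges in law to a unique steady state centered at the least-squares solution, and that its expected squared norm is bounded uniformly in time. We derive both from one classical inequality, obtained by expanding the squared norm of the memory after a single write. The bound on the running memory then takes two lines and uses neither the steady state nor its covariance. Its constant improves from $4$ to the optimal value $1$. The steady state is the law of an explicit series. The same inequality also bounds the memory of the gated KronLSTM update.
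\end{abstract}

\section{Introduction}

\textbf{Linear attention} summarizes a sequence in a matrix of fixed size \citep{katharopoulos,schlag}. This matrix is rewritten at every token, so one needs to know that it stays bounded on long inputs. \citet{hartl} introduced the Kronecker Delta Rule for these writes and proved two theorems about it for i.i.d.\ inputs. The first describes the steady state of the memory. The second bounds its expected squared norm at every step.

\textbf{The known proof reaches finite times through the steady state.} It first constructs the stationary law, using completeness of the Wasserstein space and Banach's fixed-point theorem. It then finds the stationary mean, derives a matrix equation for the covariance, and bounds the trace of the solution. A bias--variance decomposition gives the stationary norm. Finally, a Wasserstein estimate carries this bound back to finite times and loses a factor of $4$. The general analyses of stochastic gradient descent by \citet{dieuleveut} and \citet{jain} also work with the deviation from the least-squares solution.

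\textbf{Measuring the memory from zero} removes these steps. The energy inequality of adaptive filtering \citep{hassibi,sayed} holds around any reference point. Around zero, it says that a write adds at most the energy of the target and removes at least the energy of the read-out. Its expectation is a scalar recursion, whose solution is the norm bound. With the target set to zero, the same computation shows that old writes fade geometrically, so their sum converges to the steady state. These tools are classical, and Appendix~\ref{sec:related} credits each of them. What we add is the direct route and the sharper bounds it gives.

Our contributions are:
\begin{itemize}
\item \textbf{(i) A self-contained proof} of both theorems from one lemma. It needs no covariance equation, no optimal coupling and no fixed-point theorem on a space of measures.
\item \textbf{(ii) The optimal constant} in the bound on the running memory, for every admissible step size.
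\item \textbf{(iii) A bound for the gated update}, with input-dependent forget, erase and write gates.
\end{itemize}

\section{Stability of KronLSTM}

Subsection~\ref{sec:rule} states the two theorems, and Subsection~\ref{sec:gated} treats the gated update. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Kronecker Delta Rule}
\label{sec:rule}

\paragraph{Update rule and setting.}
Given a key $k_t\in\R^{d_k}$, a value $v_t\in\R^{d_v}$, a target $c_t\in\R$ and a step size $\beta>0$, the memory $S_t\in\R^{d_v\times d_k}$ is updated by
\[
S_{t+1}=S_t+\beta\,(c_t-v_t^\top S_tk_t)\,v_tk_t^\top .
\]
Put $s_t=\vecop(S_t)$ and $a_t=k_t\otimes v_t$, so that $\norm{s_t}=\norm{S_t}_\F$. The update becomes the rule of \citet{widrow},
\begin{equation}\label{eq:rule}
s_{t+1}=M_ts_t+\beta c_ta_t,\qquad M_t:=I-\beta a_ta_t^\top .
\end{equation}
The pairs $(a_t,c_t)$ are i.i.d.\ copies of $(a,c)$ and are independent of $s_0$. We assume
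\[
\E[c^2]<\infty,\qquad \bar A:=\E[aa^\top]\succ0,\qquad
\kappa:=\beta\operatorname*{ess\,sup}\norm{a}^2<2 .
\]
This includes the finitely supported streams of \citet{hartl}. Let $\lmin$ and $\lmax$ be the extreme eigenvalues of $\bar A$, and set
\[
\bar b:=\E[ca],\qquad s^{\LS}=\vecop(S^{\LS}):=\bar A^{-1}\bar b,\qquad
\rho:=c-a^\top s^{\LS},\qquad q:=1-\beta(2-\kappa)\lmin .
\]
For a random vector $x$, write $\norm{x}_{L^2}=(\E\norm{x}^2)^{1/2}$. The Wasserstein distance $W_2(\mu,\nu)$ is the infimum of $\norm{x-x'}_{L^2}$ over all pairs with $x\sim\mu$ and $x'\sim\nu$.

\paragraph{Energy balance of one write.}
Let $x$ be a memory, $y=a^\top x$ its read-out, and $x^+=x+\beta(c-y)a$ the memory after the write. Since $2y(c-y)+(c-y)^2=c^2-y^2$, expanding $\norm{x^+}^2$ gives
\begin{equation}\label{eq:balance}
\norm{x^+}^2\;\le\;\norm{x}^2-\beta y^2+\beta c^2
\qquad\text{whenever }\beta\norm{a}^2\le1 .
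\end{equation}
For a fresh sample, $\E[y^2]\ge\lmin\norm{x}^2$. A memory whose squared norm exceeds $\E[c^2]/\lmin$ therefore loses energy on average. This is the reason for the norm bound below.

\paragraph{Steady state and memory norm.}

\begin{theorem}[Mean and steady state]\label{thm:steady}
\leavevmode
\begin{enumerate}
\item[(i)] If $s_0$ is integrable, then $\E[s_{t+1}]=(I-\beta\bar A)\E[s_t]+\beta\bar b$. The only fixed point of this recursion is $s^{\LS}$, and
\[
\norm{\E[S_t]-S^{\LS}}_\F\le r^t\norm{\E[S_0]-S^{\LS}}_\F,
\qquad r:=\max_i|1-\beta\lambda_i(\bar A)|\le\sqrt q<1 .
\]
\item[(ii)] The iterates are a time-homogeneous Markov chain. Its kernel $P$ satisfies $W_2(\mu P,\nu P)\le\sqrt q\,W_2(\mu,\nu)$ for all laws $\mu,\nu$ with finite second moment.
\item[(iii)] The chain has exactly one stationary law $\pi_\beta$. This law has finite second moment and mean $s^{\LS}$. From every initial law, $\law(s_t)$ converges weakly to $\pi_\beta$. If $s_0$ is square integrable, and in particular if it is fixed, then
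\[
W_2(\law(s_t),\pi_\beta)\le q^{t/2}\,W_2(\law(s_0),\pi_\beta).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Memory norm]\label{thm:norm}
\leavevmode
\begin{enumerate}
\item[(i)] The least-squares memory satisfies
\[
\frac{\E[c^2]-\E[\rho^2]}{\lmax}\le\norm{S^{\LS}}_\F^2\le\frac{\E[c^2]-\E[\rho^2]}{\lmin}\le\frac{\E[c^2]}{\lmin},
\]
and the upper bounds also hold for each of its squared singular values.
\item[(ii)] If $\kappa\le1$, then the steady state and the iterates started at $S_0=0$ satisfy
\[
\E_{\pi_\beta}\norm{S}_\F^2\le\frac{\E[c^2]}{\lmin},\qquad
\E\norm{S_t}_\F^2\le\big(1-(1-\beta\lmin)^t\big)\frac{\E[c^2]}{\lmin}.
\]
\item[(iii)] If $1<\kappa<2$, the bounds in (ii) hold with $\E[c^2]$ replaced by $\frac{\kappa}{2-\kappa}\E[c^2]$ and $1-\beta\lmin$ replaced by $q$.
\end{enumerate}
\end{theorem}

These statements contain Theorems~1 and~2 of \citet{hartl}. There, the factor in the bound on $\E\norm{S_t}_\F^2$ is $(1+q^{t/2})^2$, which lies between $1$ and $4$. Here it is at most $1$. Appendix~\ref{sec:refine} recovers the finer estimates in the appendix versions of their theorems.

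\subsection{The gated update}
\label{sec:gated}

The KronLSTM layer uses keys and values of unit norm, a step size $\beta_t\in(0,1]$, and a diagonal forget gate $F_t$ with entries in $[0,1]$:
\begin{equation}\label{eq:gated}
S_{t+1}=S_tF_t+\big(c_t-\beta_t\,v_t^\top S_tF_tk_t\big)\,v_tk_t^\top .
\end{equation}
The gates depend on the same token as the key and the value, so Theorem~\ref{thm:norm} does not apply as stated. Inequality~\eqref{eq:balance} holds for each individual write and still applies.

\begin{corollary}[Gated memory]\label{cor:gated}
Let $S_t$ follow \eqref{eq:gated} from $S_0=0$. Suppose that there are constants $\gamma>0$ and $C<\infty$ with $\E[\beta_ta_ta_t^\top\mid S_t]\succeq\gamma I$ and $\E[c_t^2/\beta_t]\le C$ for all $t$. Then $\E\norm{S_t}_\F^2\le 2C/\gamma$ for all $t$.
\end{corollary}

\section{Conclusion}

We have derived the stability theory of the Kronecker Delta Rule from the energy balance of a single write. The norm bound for the running memory does not depend on the steady-state theory, and proving it directly gives the optimal constant. The argument extends to the gated update. It still requires every direction of the memory to be excited at each step in expectation, and we have not tested whether trained models meet this condition.

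\appendix
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

\section{Related Work}
\label{sec:related}

The works below are cited for credit. Our proofs do not invoke any of their results.

\subsection{Energy inequalities}

Inequality~\eqref{eq:balance} is the local energy bound behind the $H^\infty$ optimality of the Widrow--Hoff rule \citep{hassibi,sayed}, with the reference vector set to zero. \citet{cesa} use the same expansion for worst-case loss bounds. In those works it is summed over time to control prediction errors. We take its expectation to control the state. For a different delta-rule memory, \citet{zhang} bound the state norm after $T$ steps by $O(\sqrt T)$, assuming bounded values.

\subsection{Randomized Kaczmarz methods}

The contraction \eqref{eq:contract} is the argument of \citet{strohmer}, and \citet{needell} added noise to it. The closest earlier bounds are those of \citet{zouzias} and \citet[Theorem~5]{bergou}. They treat exact projections, $\beta\norm{a}^2\equiv1$, and allow any reference point. Choosing zero gives $\E\norm{s_t}^2\le\E[c^2]/\lmin$ in that special case. \citet{whiting} treats relaxed projections around the least-squares solution, where normalizing the rows makes a cross term vanish. Theorem~\ref{thm:norm} also allows unequal norms $\norm{a}$, for which that cross term is in general nonzero.

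\subsection{Stationary laws of constant-step recursions}

\citet{dieuleveut} obtain the stationary law of stochastic gradient descent from a Wasserstein contraction, as do \citet{hartl}. We keep their coupling of two chains through a common stream. For existence we use the classical series solution of a random affine recursion \citep{vervaat}, an instance of backward iteration \citep{diaconis,wu}. \citet{lee} use backward iteration for momentum methods, and also obtain uniqueness without moment assumptions. Thus our proof of Theorem~\ref{thm:steady} is a linear special case of a known method.

For the norm, the shortest general route we know in the literature starts from \citet{jain}. They bound the trace of the stationary covariance for $\kappa<1$ through a monotone matrix recursion. To reach Theorem~\ref{thm:norm}(ii), one must still add the squared mean, cancel the residual energy between the two terms, and transfer the result to a memory started at zero. The scalar recursion \eqref{eq:scalar} replaces all of these steps.

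\section{Proofs}
\label{sec:proofs}

\subsection{The energy lemma}

\begin{lemma}\label{lem:energy}
Let $x$ be square integrable and independent of $(a,c)$, and let $x^+=x+\beta(c-a^\top x)a$. For every $\omega\in[\kappa,2)$,
\begin{equation}\label{eq:energy}
\E\norm{x^+}^2\le\big(1-\beta(2-\omega)\lmin\big)\E\norm{x}^2+\beta\omega\,\E[c^2]+2\beta(1-\omega)\,\bar b^\top\E[x].
\end{equation}
\end{lemma}

\begin{proof}
Put $y=a^\top x$. Since $\beta\norm{a}^2\le\omega$,
\begin{align*}
\norm{x^+}^2&\le\norm{x}^2+2\beta y(c-y)+\beta\omega(c-y)^2\\
&=\norm{x}^2-\beta(2-\omega)y^2+\beta\omega c^2+2\beta(1-\omega)cy .
\end{align*}
By independence, $\E[y^2]=\E[x^\top\bar Ax]\ge\lmin\E\norm{x}^2$ and $\E[cy]=\bar b^\top\E[x]$.
\end{proof}

Apply the lemma with the zero target and $\omega=\kappa$. For $M=I-\beta aa^\top$ it gives
\begin{equation}\label{eq:contract}
\norm{Mx}_{L^2}\le\sqrt q\,\norm{x}_{L^2}\qquad\text{whenever $x$ is independent of $a$.}
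\end{equation}
In particular $0\le q<1$.

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
(i) Take expectations in \eqref{eq:rule}, where $M_t$ is independent of $s_t$. A fixed point solves $\bar As=\bar b$ and so equals $s^{\LS}$. The error $\E[s_t]-s^{\LS}$ is multiplied at each step by the symmetric matrix $\E[M]=I-\beta\bar A$, whose norm is $r$. For fixed $x$ we have $\norm{\E[M]x}\le\norm{Mx}_{L^2}\le\sqrt q\norm{x}$, so $r\le\sqrt q$.

(ii) Each iterate is the same function of the previous one and a fresh sample, which is the Markov property. Run two chains on the same stream, from any coupling $(s_0,s_0')$ of $\mu$ and $\nu$ that is independent of the stream. Then $s_{t+1}-s_{t+1}'=M_t(s_t-s_t')$, so \eqref{eq:contract} gives
\begin{equation}\label{eq:couple}
\norm{s_t-s_t'}_{L^2}\le q^{t/2}\norm{s_0-s_0'}_{L^2}.
\end{equation}
The infimum over couplings yields $W_2(\mu P^t,\nu P^t)\le q^{t/2}W_2(\mu,\nu)$.

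(iii) Consider
\[
z:=\sum_{j\ge0}M_0M_1\cdots M_{j-1}\,\beta c_ja_j .
\]
Each matrix is independent of the vector to its right. By \eqref{eq:contract}, the $j$th term has $L^2$ norm at most $q^{j/2}\norm{\beta ca}_{L^2}$, so the series converges in $L^2$. Splitting off the first term gives $z=M_0z'+\beta c_0a_0$, where $z'$ is the same series with all indices raised by one. Since $z'$ has the law of $z$ and is independent of $(a_0,c_0)$, the law $\pi_\beta$ of $z$ is stationary. Its mean is a fixed point in (i), hence equals $s^{\LS}$. Taking $\nu=\pi_\beta$ in (ii) gives the stated rate.

In particular, $\E[f(s_t)]\to\E[f(z)]$ for every bounded Lipschitz $f$ and every fixed start. By dominated convergence this holds for every initial law. Starting from an arbitrary stationary law then shows that it equals $\pi_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
(i) Expanding $\rho^2$ and using $\bar b=\bar As^{\LS}$ gives
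\begin{equation}\label{eq:pyth}
\E[c^2]-\E[\rho^2]=\bar b^\top s^{\LS}=(s^{\LS})^\top\bar A\,s^{\LS}.
\end{equation}
The right side lies between $\lmin\norm{s^{\LS}}^2$ and $\lmax\norm{s^{\LS}}^2$. The squared singular values of $S^{\LS}$ sum to $\norm{s^{\LS}}^2$.

(ii) Put $u_t=\E\norm{s_t}^2$. Lemma~\ref{lem:energy} with $\omega=1$ reads
\begin{equation}\label{eq:scalar}
u_{t+1}\le(1-\beta\lmin)\,u_t+\beta\,\E[c^2],
\end{equation}
where $1-\beta\lmin\ge q\ge0$. For $u_0=0$, summing the geometric series gives the bound on $u_t$. In the steady state $u_{t+1}=u_t<\infty$, which gives $u_t\le\E[c^2]/\lmin$.

(iii) From $s_0=0$, Theorem~\ref{thm:steady}(i) gives $\E[s_t]=\big(I-(I-\beta\bar A)^t\big)\bar A^{-1}\bar b$. The matrix multiplying $\bar b$ is positive semidefinite because $r<1$. Hence $\bar b^\top\E[s_t]\ge0$, and the same holds in the steady state, where the mean is $\bar A^{-1}\bar b$. For $\omega=\kappa>1$ the last term of \eqref{eq:energy} is therefore at most zero. This leaves $u_{t+1}\le qu_t+\beta\kappa\E[c^2]$, and we conclude as in (ii).
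\end{proof}

\subsection{Proof for the gated update}

\begin{proof}[Proof of Corollary~\ref{cor:gated}]
Let $x=\vecop(S_tF_t)$. Inequality~\eqref{eq:balance}, with step size $\beta_t$ and target $c_t/\beta_t$, gives
\[
\norm{s_{t+1}}^2\le\norm{x}^2-\beta_t(a_t^\top x)^2+c_t^2/\beta_t .
\]
Each entry of $x$ is the corresponding entry of $s_t$ times some $f\in[0,1]$, and $1-f^2\ge(1-f)^2$. Therefore
\[
\norm{s_t}^2-\norm{x}^2\ge\norm{s_t-x}^2\ge\beta_t\big(a_t^\top(s_t-x)\big)^2 .
\]
Combining the two displays and using $g^2+h^2\ge\frac12(g+h)^2$, we obtain
\[
\norm{s_{t+1}}^2\le\norm{s_t}^2-\tfrac12\beta_t(a_t^\top s_t)^2+c_t^2/\beta_t .
\]
Thus $u_t=\E\norm{s_t}^2$ satisfies $u_{t+1}\le(1-\gamma/2)u_t+C$. Since $\gamma\le1$ and $u_0=0$, induction gives $u_t\le2C/\gamma$.
\end{proof}

\subsection{Tightness}

Draw the key and the value independently and uniformly from the standard bases, and put $N=d_kd_v$. Then $\bar A=I/N$ and $\kappa=\beta$.

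For $\beta\le1$, take $c\equiv1$. The all-ones matrix is fixed by every write, so it is the steady state. By Theorem~\ref{thm:steady}(iii), $\E\norm{S_t}_\F^2\to N=\E[c^2]/\lmin$. The constant $1$ in Theorem~\ref{thm:norm}(ii) therefore cannot be lowered.

For $1\le\beta<2$, let $c$ be an independent uniform sign. Then $\bar b=0$, and \eqref{eq:energy} is an equality for $\omega=\kappa$. The bounds of Theorem~\ref{thm:norm}(ii) and (iii) are attained at every $t$.

\section{Finer Estimates}
\label{sec:refine}

The appendix versions of the theorems in \citet{hartl} contain four further estimates, which we derive here for completeness. Nothing above depends on them. The computations for the covariance and the transient are the same as theirs.

Let $e_t=s_t-s^{\LS}$, so that $e_{t+1}=M_te_t+\beta\rho_ta_t$ with $\rho_t=c_t-a_t^\top s^{\LS}$ and $\E[\rho a]=0$. Let $V$ be the covariance of $\pi_\beta$ and $\sigma^2=\E[\rho^2\norm{a}^2]$.

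\paragraph{Steady-state norm with the residual.}
Apply Lemma~\ref{lem:energy} with $x\sim\pi_\beta$ and $\omega=\kappa$. Using \eqref{eq:pyth} for $\bar b^\top\E[x]$ gives
\[
\norm{S^{\LS}}_\F^2+\tr V=\E_{\pi_\beta}\norm{S}_\F^2\le\frac1{\lmin}\Big(\E[c^2]-\frac{2(1-\kappa)}{2-\kappa}\,\E[\rho^2]\Big).
\]

\paragraph{Covariance and excess loss.}
In the steady state, $e_t$ is centered and independent of $(a_t,\rho_t)$. Hence $V=\E[MVM]+\beta^2\E[\rho^2aa^\top]$, that is,
\[
\bar AV+V\bar A-\beta\,\E[(a^\top Va)\,aa^\top]=\beta\,\E[\rho^2aa^\top].
\]
The expected excess loss is $\tau:=\E[(a_t^\top e_t-\rho_t)^2]-\E[\rho^2]=\tr(\bar AV)$. Taking the trace above gives $\tau=\beta\sigma^2/2+R$, where $R:=\frac\beta2\E[\norm{a}^2a^\top Va]$ lies in $[0,\kappa\tau/2]$. It follows that
\[
\frac{\beta\sigma^2}{2}\le\tau\le\frac{\beta\sigma^2}{2-\kappa},\qquad
R\le\frac{\kappa}{2-\kappa}\cdot\frac{\beta\sigma^2}{2},\qquad
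\tr V\le\frac{\tau}{\lmin}.
\]

\paragraph{Arbitrary start.}
For fixed $s_0$, use \eqref{eq:couple} with $s_0'\sim\pi_\beta$. The triangle inequality gives
\[
\norm{s_t}_{L^2}\le\big(\E_{\pi_\beta}\norm{S}_\F^2\big)^{1/2}+q^{t/2}\big(\norm{e_0}^2+\tr V\big)^{1/2}.
\]

\paragraph{Transient.}
Put $\delta=1-q$ and $w=\E[\rho\norm{a}^2a]$, so that $\E[\rho Ma]=-\beta w$. By \eqref{eq:contract} and Young's inequality,
\[
\E\norm{e_{t+1}}^2\le q\,\E\norm{e_t}^2-2\beta^2w^\top\E[e_t]+\beta^2\sigma^2
\le\Big(1-\frac\delta2\Big)\E\norm{e_t}^2+\beta^2\sigma^2+\frac{2\beta^4\norm{w}^2}{\delta}.
\]
Iterating from a fixed start yields
\[
\E\norm{e_t}^2\le\Big(1-\frac\delta2\Big)^t\norm{e_0}^2+\frac{2\beta^2\sigma^2}{\delta}+\frac{4\beta^4\norm{w}^2}{\delta^2}.
\]

\end{document}
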